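# Which Causal DAGs Make Reinforcement Learning Tractable? A Trichotomy for Bagged Decision Times With Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with a known causal directed acyclic graph (DAG) that repeats from bag to bag and may contain unmeasured variables. Every variable takes at most $q$ values. The mechanisms are unknown and identical across bags, and the learner may restart from a fixed initial condition. We give a decidable graphical criterion that sorts all such DAGs into three types. For Type I, an $\epsilon$-optimal policy can be learned in time polynomial in $q$, the effective horizon $h$ and $1/\epsilon$. For Type II, polynomially many samples suffice, but under a sparse noisy parity assumption polynomial time does not. For Type III, every learner needs $2^{\Omega(h)}$ samples, already when $q$ is polynomial in $h$. The bounds are worst-case over mechanisms, and their constants and degrees depend on the DAG.

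## 1 INTRODUCTION

In mobile health, domain experts can often say which variables affect which, even when they cannot say by how much. Gao et al. (2025) showed how to use this knowledge. They grouped decision times into bags, such as days, and derived from the expert's DAG a state that is sufficient for future rewards. Their theory concerns the value of the best policy based on that state. It does not bound the amount of data needed to find the policy, and it assumes that all common causes are measured.

In practice, mood, sleep and engagement may all go unmeasured. A sufficient state may then have to retain the whole history. Two extremes are well understood. With no latent variables, the problem is a Markov decision process (MDP) and can be learned efficiently. With an unrestricted hidden state, it is a partially observed MDP (POMDP) and can require exponentially many samples. An expert's DAG usually lies between them. This raises a basic question: *for which DAGs does knowing the graph make efficient RL possible?*

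We answer it for every repeating DAG, in a setting with finite-valued variables and restarts from a fixed initial condition. The answer depends on *districts*, which are groups of past observations linked by hidden common causes. Only districts that are informative for some action matter. If all of these are finite, RL is easy. If some are infinite but no action influences them, RL is statistically easy and conditionally hard to compute. If an action influences an infinite one, RL is statistically intractable.

**Main Contributions.**
(1) *State construction.* For any such DAG, we construct states under which the decision problem becomes an MDP on a forest.
(2) *Trichotomy.* We classify every fixed DAG by its worst-case sample and time complexity (Theorem 4.3). The classification of sample complexity is unconditional. The computational lower bound uses Assumption 1.
(3) *Application.* We classify variants of the HeartSteps DAG. Independent hidden disturbances that each affect just two consecutive rewards already give exponential sample complexity. A persistent hidden process that drives only the contexts does not.

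## 2 RELATED WORK

**Causal RL.** Zhang and Bareinboim (2020, 2022) used DAGs with latent confounders to prune policies and reduce regret over a fixed number of stages. Their bounds grow with the domain sizes of the relevant factors, which can be exponential in the horizon. Bareinboim et al. (2026) survey the area. Gao et al. (2025) and Xu et al. (2026) construct Markov states from graphs. We know of no earlier necessary and sufficient graphical condition for polynomial learnability.

**Relevance in Influence Diagrams.** Our scopes adapt the requisite observations of Shachter (1998) and Lauritzen and Nilsson (2001). Van Merwijk et al. (2022) proved a complete criterion for positive value of information, using models that force decisions to pass information along. Lemma 4.6 builds on that idea. It requires stationary mechanisms, polynomial alphabets and quantitative error bounds, for which we use one-time authentication (Wegman and Carter, 1981).

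**Partial Observability.** General POMDPs are statistically hard (Krishnamurthy et al., 2016), and hidden Markov models can encode noisy parities (Mossel and Roch, 2006). These results concern particular graphs. Positive results typically impose numerical conditions, such as observability (Liu et al., 2022; Golowich et al., 2022) or mixing (Hu and Wager, 2023). We impose none.

**Tools.** We use the district factorization of Tian and Pearl (2002), R-max (Brafman and Tennenholtz, 2002), and the coverability idea of Xie et al. (2023). Parity constructions along confounded paths are familiar from identification theory (Shpitser and Pearl, 2006).

## 3 BAGGED DECISION TIMES WITH LATENT VARIABLES

**Definition 3.1 (Bagged DAG).** A bag is an ordered list of $w$ variables, each of which is an *action*, an *observation* or *latent*. The last variable is an observation $R$, called the reward. A bagged DAG $G$ has one copy of the list for each $d\in\mathbb Z$. Its edges point forward in time, stay within a bag or enter the next one, and are invariant under shifts. No edge enters an action.

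We write $x+d$ for the copy of node $x$ that lies $d$ bags later, and $R_d$ for the reward of bag $d$. Actions and observations are *visible*.

In a *model* on $G$, each variable takes at most $q$ values. Each non-action node is drawn from a table given its parents, and the tables are the same in all bags $d\ge1$. Nodes in bags $d\le0$ equal a fixed known value. A policy may base each action on all earlier visible nodes. Its value is
$$V(\pi)=\mathbb E^\pi\sum_{d\ge1}\gamma^{d-1}r(R_d),$$
where $r$ is a known function into $[0,1]$. The effective horizon is $h=1/(1-\gamma)$.

A *learner* knows $G,q,r,\gamma$ and $\epsilon\in(0,1]$, but not the tables. It interacts with the model and may restart at any time, as when a new user enrolls. In every model it must return, with probability at least $2/3$, a policy whose value is within $\epsilon$ of the optimum. Its sample complexity is the number of bags it uses. It runs in *polynomial time* if its running time is polynomial in $(q,h,1/\epsilon)$ and its output computes each action in bag $d$ in time polynomial in $(q,h,1/\epsilon,d)$. Throughout, $G$ is fixed.

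We use the following graphical terms.

- A *latent path* is a directed path whose nodes are all latent, except possibly the last.
- A visible node $y$ is a *visible parent* of $x$ if $y\to x$, or if $y\to u$ and a latent path leads from $u$ to $x$.
- Two observations are *confounded*, written $x\leftrightarrow y$, if some latent node has latent paths to both.
- The *districts* of an action $A$ are the connected components, under $\leftrightarrow$, of the observations before $A$.
- A node is *controlled* if it is an action or a descendant of one. A district is controlled if it contains such a node.

## 4 METHODOLOGY

We first construct states, then state the trichotomy, and then describe the algorithms and hard environments behind it. All proofs are in Appendix A.

### 4.1 State Construction

**Definition 4.1 (Scopes).** The scopes $(W_d)_{d\in\mathbb Z}$ are the smallest sets of visible nodes that satisfy three rules.

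1. $R_d\in W_d$, and $W_d$ contains the visible parents of its members.
2. Let $A\in W_d$ be an action and $D$ one of its districts. If a member of $D$ is confounded with a member of $W_d$ that comes after $A$, then $D\subseteq W_d$. In this case $D$ is called *informative* for $A$.
3. If an action $A$ lies in $W_d\cap W_e$, then every member of $W_e$ before $A$ lies in $W_d$.

By minimality, $W_d=W_0+d$, no member of $W_d$ comes after $R_d$, and every membership has a finite derivation.

A *target* is a reward, or an action that lies in some scope. Set $P(R_d)=W_d$. For an action $A\in W_d$, let $P(A)$ consist of the members of $W_d$ before $A$. By rule 3, this does not depend on $d$. The set $P(A)$ is the state for $A$. A deterministic policy is *admissible* if each target action $A$ is a function of $P(A)$ and all other actions are constant.

The latest action $A$ in $P(Z)$ is the *predecessor* of the target $Z$, and $Z$ is a *successor* of $A$. Thus
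$$P(Z)=P(A)\cup\{A\}\cup F(Z),$$
where $F(Z)$ is a finite set of observations after $A$. To form $T(Z)$, take the districts of $A$ that are confounded with a member of $F(Z)$. Add their visible parents and those of $F(Z)$, and remove $F(Z)$ itself.

A target with no predecessor in a bag $d\ge1$ is a *root*. For a root, put $F(Z)=P(Z)$ and $T(Z)=\emptyset$. The predecessor relation arranges the targets in a forest.

**Lemma 4.1 (Markov Transitions).** *If $Z$ has predecessor $A$, then $T(Z)\subseteq P(A)\cup\{A\}$. The law of $F(Z)$ given the entire visible history through $A$ is a kernel $K_Z(\cdot\mid T(Z))$ that does not depend on the policy. For a root, the law $K_Z$ of $F(Z)$ does not depend on the policy.*

Let $H=\lceil h\log(4h/\epsilon)\rceil$. Ignoring the bags after $H$ lowers each value by at most $\epsilon/4$. An *episode* consists of bags $1,\dots,H$.

**Lemma 4.2 (Bellman Equations).** *For the targets in an episode, define $v_{R_d}=\gamma^{d-1}r(R_d)$ and*
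$$v_A(s)=\max_a\sum_{Z\text{ successor of }A}\mathbb E\big[v_Z(P(Z))\mid P(A)=s,\ A=a\big].$$
*An admissible policy that attains these maxima is optimal for the episode among all policies.*

### 4.2 The Trichotomy

**Definition 4.2 (Types).** A bagged DAG has

- *Type I* if every informative district is finite;
- *Type II* if some informative district is infinite, but no infinite one is controlled;
- *Type III* if some informative district is infinite and controlled.

The computational lower bound uses a version of the sparse noisy parity assumption (Alekhnovich, 2003; Applebaum et al., 2010). Fix a uniform secret $s\in\mathbb F_2^N$. A *planted sample* consists of independent uniform indices $z_1,\dots,z_L\in\{1,\dots,N\}$ and the bit $s_{z_1}+\dots+s_{z_L}+e$, where $e\sim\mathrm{Bernoulli}(\nu)$. A *null sample* has an independent uniform bit instead.

**Assumption 1.** There is $\nu\in(0,1/2)$ with the following property. For every $C$ there is $L\ge2$ such that no randomized polynomial-time algorithm distinguishes $N^C$ planted samples from $N^C$ null samples with advantage $1/2$ for all large $N$.

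**Theorem 4.3 (Trichotomy).** *Let $G$ be a bagged DAG. All constants and polynomials below may depend on $G$.*

1. *If $G$ has Type I, there is a polynomial-time learner.*
2. *If $G$ has Type II, there is a learner that uses $\mathrm{poly}(q,h,1/\epsilon)$ bags. Under Assumption 1, there is no polynomial-time learner.*
3. *If $G$ has Type III, there are $c_1,c_2>0$ such that, for all large $h$ and all $q\ge h^{c_1}$, every learner needs at least $2^{c_2h}$ bags on some instance, even for $\epsilon=1$.*

Sample-efficient RL is therefore possible exactly when no infinite informative district is controlled. In particular, no fixed DAG has a sample complexity that is quasi-polynomial but not polynomial.

**Proposition 4.4.** *The type of a bagged DAG is computable from its finite description.*

### 4.3 RL Algorithms

The type limits what the transition kernels can depend on.

**Lemma 4.5.** *For Type I, there is $g$ such that $T(Z)$ always lies at most $g$ bags before the predecessor of $Z$. For Type II, there is $\kappa$ such that every $T(Z)$ contains at most $\kappa$ controlled nodes.*

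For Type I, let $S(Z)$ consist of the members of $P(Z)$ at most $g$ bags before $Z$. A *triple* $(A,s,a)$ specifies a target action, a value of $S(A)$ and a value of $A$.

**Algorithm 1 (R-max on the forest; parameters $m,m'$).**

1. Estimate the law of $S(Z)$ at each root from $m$ episodes.
2. Call a triple *known* once it has been visited $m$ times. Use those visits to estimate its transition to each successor.
3. Solve the Bellman equations with these estimates. At an unknown triple, set every reward below it in the forest to $1$.
4. Run the resulting policy for $m'$ episodes. Return it if no unknown triple is visited. Otherwise go to step 2.

For Type II, the states have unbounded length, so we eliminate models instead.

**Algorithm 2 (Model elimination; parameter $\eta$).** Start with all models on $G$.

1. If the surviving models agree within $\epsilon/4$ on the episode value of every admissible policy, return an optimal admissible policy of any survivor.
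2. Otherwise run an admissible policy on which they disagree by more than $\epsilon/4$. Estimate the law of its visible episode to total variation error $\eta$.
3. Discard every model whose law under this policy is farther than $\eta$ from the estimate, and go to step 1.

The analysis of Algorithm 2 applies to any DAG with $\kappa=wH$. Hence the exponent in Theorem 4.3(3) is tight up to logarithmic factors when $q$ is polynomial in $h$.

### 4.4 Hard Environments

The lower bounds must hold on every DAG of the given type. The main obstacle is that a node in a scope need not be an ancestor of the reward. We show that the reward can nevertheless be made to depend on it, by having the agent deliver authenticated reports.

An *extension* of a model adds coordinates to its nodes and generates the old coordinates as before. At non-action nodes, the new coordinates follow known, stationary, efficiently samplable rules. These rules may use the new coordinates of parents, the old coordinates of parents that are visible, and an observation's own old coordinates. Anyone who interacts with a model can therefore simulate an extension of it.

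**Lemma 4.6 (Reading a Scope).** *For each $y\in W_0$ there is an integer $c$ with the following property. Let $Q\ge2$ and $\delta\in(0,1)$. Every model with at most $Q$ values per variable has an extension with at most $(Q/\delta)^c$ values per variable, in which each $R_d$ carries a report $\hat y_d$ and a pass/fail flag. The added rules do not depend on the model's tables, and for all $d>c$:*

*(a) there is an "honest" way to fill in the new action coordinates, whatever the old ones are, under which $\hat y_d$ equals the old value of $y+d$ and the flag at $R_d$ passes;*

*(b) under every policy, the probability that $\hat y_d$ is wrong while the flags at $R_{d-c},\dots,R_{d+c}$ all pass is at most $\delta$.*

With this lemma we can pay the agent for predicting a hidden bit. We then spread shares of that bit along an infinite informative district. If the district is controlled, recovering the bit requires a long secret sequence of actions. Otherwise, it requires learning a noisy parity.

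## 5 APPLICATION

The HeartSteps DAG of Gao et al. (2025) has contexts $C_{d,k}$, actions $A_{d,k}$ and mediators $M_{d,k},N_{d,k}$ at a fixed number of decision times $k$ on day $d$. Each day ends with an engagement variable $E_d$ and a reward $R_d$. Its edges are
$$C_{d,k},A_{d,k},E_{d-1},R_{d-1}\to M_{d,k},\qquad A_{d,k},E_{d-1}\to N_{d,k},$$
$$N_{d,k},E_{d-1}\to E_d,\qquad M_{d,k},E_d,R_{d-1}\to R_d.$$
Every earlier visible node is an ancestor of $R_d$. Thus $W_d$ is the whole visible history, and the type can be read directly from the districts.

| Unmeasured variables | Districts | Type |
|---|---|---|
| None, or only the $N_{d,k}$ | Single nodes | I |
| An independent daily mood affecting that day's $M_{d,k}$ and $R_d$ | Within one day | I |
| A persistent weather process affecting only the contexts | Infinite, uncontrolled | II |
| The same process, also affecting the $M_{d,k}$ | Infinite, controlled | III |
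| Engagement $E_d$ | Infinite, controlled | III |
| Independent $U_d$ affecting only $R_d$ and $R_{d+1}$ | Infinite, controlled | III |

In the last row, no hidden variable persists and no action affects one. Hardness comes entirely from the chain $R_1\leftrightarrow R_2\leftrightarrow\cdots$.

The length of history needed to predict future rewards does not determine the type. Suppose a hidden Markov chain drives a context $C_d$, which is seen before $A_d$, and $R_d$ has parents $C_d$ and $A_d$. Predicting future rewards can require all past contexts. Yet $W_d=\{C_d,A_d,R_d\}$, and the DAG has Type I.

## 6 DISCUSSION

The criterion can be applied before a trial to compare proposed sets of measurements. A Type III verdict means that the graph alone cannot guarantee efficient learning. Further assumptions, such as observability, or a smaller policy class are then needed.

The classification is worst-case, and the hard models are not meant to resemble real users. The polynomial degrees grow with the size of a bag, and we have not optimized them. We also do not treat continuous variables, learning without restarts, or latent traits known to be constant over time. Such traits lead to latent MDPs (Kwon et al., 2024), and extending the classification to them is an open problem.

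## A PROOFS OF THE RESULTS IN SECTION 4

### A.1 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* The action $A$ and the set $F(Z)$ lie in a common scope, so the inclusion follows from rules 1 and 2.

Let $U$ consist of $F(Z)$ and all visible nodes through $A$. This set contains the visible parents of its members and has no action after $A$. Partition its observations into connected components under $\leftrightarrow$. No latent node has latent paths into two different components. Summing out all nodes outside $U$ therefore writes the law of $U$ as a product of policy factors and one factor per component. The latter depends only on the component and its visible parents.

When we condition on the history through $A$, the policy factors cancel. So do the factors of components that miss $F(Z)$, since none of them involves $F(Z)$. The remaining factors involve only $F(Z)\cup T(Z)$. For a root, no action in a bag $d\ge1$ is an ancestor of $F(Z)$. ∎

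*Lemma 4.2.* Use induction from the leaves of the forest. By Lemma 4.1, under any policy the expected discounted sum of the rewards in the subtree of $Z$ is at most $\mathbb E\,v_Z(P(Z))$. Equality holds for the maximizing policy. At the roots these expectations do not depend on the policy, and each reward lies in exactly one tree. ∎

### A.2 Proof of Lemma 4.5

Call an observation $x$ *persistent* if some latent path into it contains two copies $u-p$ and $u$ of one variable. Shifting and concatenating gives latent paths from $u-jp$ to $x-ip$ for all $0\le i\le j$. Hence
$$x,\ x-p,\ x-2p,\ \dots\quad\text{are pairwise confounded.}\tag{1}$$
In particular, a district with a persistent member is infinite. A non-persistent observation has finitely many visible parents, because latent paths into it have at most $w$ edges.

We claim that an action $A$ has only finitely many finite informative districts. Let $D$ be one. Some latent $u$ has latent paths to a node $y\in D$ and to an observation $x$ after $A$. Whenever the path to $x$ repeats a variable, delete the part between the two copies and shift the remainder backward. This ends with a latent path of at most $w$ edges from $u$ to a copy $x'$ of $x$.

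If $x'$ preceded $A$, a deletion must have occurred. Then $x'$ would be a persistent member of $D$, which is impossible. So $x'$ follows $A$, and both $u$ and $y$ lie at most $w$ bags before $A$. Districts are disjoint, so the claim follows.

Now let $Z$ have predecessor $A$. The finite informative districts, their visible parents, and the visible parents of non-persistent members of $F(Z)$ contribute finitely many nodes to $T(Z)$. All other nodes of $T(Z)$ come from infinite informative districts or from persistent members $x$ of $F(Z)$. By (1), the early copies of such an $x$ lie in an infinite informative district.

For Type I, neither source exists. For Type II, these districts and these nodes $x$ are uncontrolled, and so are their visible parents. The bounds are uniform because there are finitely many targets up to shifts. ∎

### A.3 Proof of the Upper Bounds in Theorem 4.3

In this subsection, values refer to one episode. There are at most $wH$ targets.

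**Type I.** If $Z$ has predecessor $A$, then $T(Z)\subseteq S(A)\cup\{A\}$ and $S(Z)\subseteq S(A)\cup\{A\}\cup F(Z)$. Lemmas 4.1 and 4.2 therefore apply with the states $S$. The number $B$ of triples is at most $wHq^{w(g+1)+1}$.

Put $\eta=\epsilon/(8wH^2)$. For a fixed triple and successor, the recorded transitions are independent draws from the true kernel. For a polynomial $m$, Hoeffding's inequality shows that all estimates are within $\eta$ in total variation with probability at least $5/6$.

Let $\pi$ be the policy computed in step 3 and $\hat V$ its planned value. Let $\rho$ be the probability that $\pi$ visits an unknown triple. The path from a root to a reward uses at most $wH$ kernels. Coupling the true and estimated transitions along each such path gives
$$V^*\le\hat V+\epsilon/8\le V(\pi)+\epsilon/4+H\rho.$$
Each unsuccessful batch visits an unknown triple, so there are at most $mB+1$ batches. Take $m'=\lceil(2H/\epsilon)\log(6(mB+1))\rceil$. With probability at least $5/6$, no policy with $\rho>\epsilon/(2H)$ is returned. After adding the truncation error, the output is $\epsilon$-optimal. Every step takes polynomial time.

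**Type II.** Put
$$\alpha=\frac{\epsilon}{8wH^2},\qquad m=\Big\lceil\frac{2q^\kappa}{\alpha}\Big\rceil+1,\qquad\eta=\frac{\alpha}{8m}.$$

*Step 1. Estimation.* Given $M$ candidate laws and $n$ samples, the minimum distance estimate has total variation error at most three times that of the best candidate, plus $O(\sqrt{\log(M/\beta)/n})$, with probability $1-\beta$ (Devroye and Lugosi, 2001, Chapters 6–7). Discretizing the tables gives candidates that approximate every model within $\eta/6$ under every policy, with $\log M=O(wq^{2w}\log(qH/\eta))$.

Polynomially many episodes per round thus make the first $wHm$ estimates accurate with probability at least $2/3$. On this event the true model survives, so any returned policy is $\epsilon$-optimal, including truncation. We stop after $wHm$ rounds in any case. It remains to show that the algorithm returns by then.

*Step 2. Each round exposes a kernel.* Suppose round $i$ runs $\pi_i$. Some surviving model $\theta_i$ errs by more than $\epsilon/8$ on the value of $\pi_i$. Define
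$$e_{i,Z}(t)=\mathrm{TV}\big(K^{\theta_i}_Z(\cdot\mid t),K_Z(\cdot\mid t)\big).$$
Since $\pi_i$ is admissible, the law of $W_d$ is obtained by composing the kernels on the path to $R_d$. The value error is therefore at most $H\sum_Z\mathbb E^{\pi_i}e_{i,Z}(T(Z))$. Hence some target $Z_i$ satisfies
$$\mathbb E^{\pi_i}e_{i,Z_i}>\alpha,\qquad\mathbb E^{\pi_j}e_{i,Z_i}\le4\eta\quad(j<i).\tag{2}$$
For the second inequality, $\theta_i$ is within $2\eta$ of the truth under $\pi_j$. The expected distance between conditional laws is at most twice the distance between joint laws.

*Step 3. No kernel is exposed $m$ times.* Suppose $Z_i=Z$ in $m$ rounds, and renumber them $1,\dots,m$. Let $\mu_i$ be the law of $T(Z)$ under $\pi_i$. Put $M_i(t)=\max_{j\le i}\mu_j(t)$ and $M_0=0$. By (2),
$$\sum_t\big(M_i(t)-M_{i-1}(t)\big)\ge\sum_t\big(\mu_i(t)-M_{i-1}(t)\big)e_{i,Z}(t)\ge\alpha-4m\eta=\alpha/2.$$
Thus $\sum_tM_m(t)>q^\kappa$.

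On the other hand, split $t$ into its controlled part $t_c$ and its uncontrolled part $t_u$. The law of $t_u$ does not depend on the policy, so $M_m(t)\le\mathbb P(t_u)$. There are at most $q^\kappa$ values of $t_c$, so $\sum_tM_m(t)\le q^\kappa$. This is a contradiction. ∎

### A.4 Proof of Lemma 4.6

Every construction below is installed at all shifts, with separate coordinates for each shift. Each occupies a bounded number of bags, so a node receives boundedly many coordinates. Coordinates in bags $d\le0$ hold a special blank symbol. A node *displays* a quantity by including it in its visible value.

Extensions compose. A policy in a later extension induces a randomized policy in an earlier one, so properties (a) and (b) survive composition. We use induction on the derivation of $y\in W_0$. When several nodes are read, we divide $\delta$ among the possible errors, combine flags by conjunction, and enlarge $c$.

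*Rule 1.* The reward reads itself directly. If $y$ is a visible parent of $x\in W_0$, copy $y$ along the connecting path into a new coordinate of $x$, and read $x$.

*Rule 3.* Here $A\in W_0\cap W_e$, and $y\in W_e$ precedes $A$. Give $A$ a new coordinate $\tilde y$, whose honest value is $y$. Let $R_e$ read both $y$ and $A$, and fail unless the reports show $\tilde y=y$. Let $R_0$ read $A$ and report $\tilde y$. If the three readings are correct and the test passes, the report is correct.

*Rule 2.* Here $A,x\in W_0$, the node $x$ follows $A$, and there is a simple path
$$x=x_0\leftrightarrow x_1\leftrightarrow\dots\leftrightarrow x_k=y$$
with $x_1,\dots,x_k$ before $A$. Embed the values of $y$ in a prime field $\mathbb F$ whose size is between $3Q/\delta$ and $12Q/\delta$.

For the $i$th link, let its common latent cause draw an independent uniform key $(\alpha_i,\beta_i)\in\mathbb F^2$. Copy the key along the two latent paths, so that the mechanisms at both ends can use it. Each interior node displays the difference of its two keys. The node $y$ displays $\alpha_ky+\beta_k$, and $x$ displays $(\alpha_1,\beta_1)$.

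Give $A$ new coordinates $(\tilde y,\tilde t)$. Their honest values are $y$ and $\alpha_1y+\beta_1$, which can be computed from the displays before $A$. Let $R_0$ read $A$ and $x$, report $\tilde y$, and fail unless $\tilde t=\alpha_1\tilde y+\beta_1$. This gives (a).

For (b), condition on the key differences and on all randomness other than the keys of this copy. This fixes the old value $y$ and leaves $(\alpha_1,\beta_1)$ uniform. The history through $A$ depends on this pair only through $t=\alpha_1y+\beta_1$. Given $t$, the key $\alpha_1$ is still uniform. A claim $\tilde y\ne y$ satisfies the test only if $\alpha_1=(\tilde t-t)/(\tilde y-y)$, which has probability $1/|\mathbb F|\le\delta/3$. The two readings account for the rest of the error. ∎

### A.5 Reduction to a Guessing Game

Let $A,x\in W_0$. Consider a model with at most $Q$ values per variable, in which $x+d$ displays a bit $b_d$ and $A+d$ includes a guess $g_d$. Let $c$ be a constant that is valid for reading both nodes, and large enough that $A+c$ and $x+c$ lie in positive bags. The *advantage* of a policy is
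$$J(\pi)=\sum_{d>c}\gamma^{d-1}\big(\mathbb P^\pi(g_d=b_d)-\tfrac12\big).$$

**Lemma A.1.** *There is $C_0$, depending only on $G,A,x$, such that the following holds for large $h$. The model has an extension with $(Qh)^{O(1)}$ values per variable, and a reward function, under which every 1-optimal policy has $J\ge\sup J-C_0$. The added rules and the reward function do not depend on the model's tables.*

*Proof.* Read $A$ and $x$ with total error $\delta=1/h$. With $\lambda=1/(4c+3)$, set
$$r(R_d)=(1-\lambda)\mathbf 1\{\text{flag passes}\}+\lambda\mathbf 1\{\hat g_d=\hat b_d\}.$$
Let $f_e$ be the probability that the flag at $R_e$ fails. For $d>c$, Lemma 4.6(b) gives
$$\mathbb P(\hat g_d=\hat b_d)\le\mathbb P(g_d=b_d)+\delta+\sum_{|e-d|\le c}f_e.$$
For large $h$ we have $\gamma^{-c}\le2$. The last term then adds at most $2\lambda(2c+1)\sum_e\gamma^{e-1}f_e$ to the value. Since $2\lambda(2c+1)=1-\lambda$, this is cancelled by the reward lost through failed flags.

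Put $V_0=(1-\lambda)h+\lambda\gamma^ch/2$. Every policy satisfies $V\le V_0+\lambda J+c+1$. Every policy of the original model, extended honestly, satisfies $V\ge V_0+\lambda J-c$. Take $C_0=(2c+2)/\lambda$. ∎

### A.6 Sharing a Bit Along an Infinite District

Let $D$ be an infinite informative district. After a shift, it is a district of some $A\in W_0$ and is confounded with some $x\in W_0$ after $A$. It contains two copies $u-p$ and $u$ of one variable, with $p\ge1$. The set $D-p$ is connected, precedes $A$ and meets $D$. Hence $D-p\subseteq D$.

Fix $v\in D$, choosing it to be controlled if possible. Take a simple $\leftrightarrow$-path $\mathcal P$ from $v-p$ to $v$ inside $D$. Take a simple $\leftrightarrow$-path $\mathcal P'$ from $v$ to $x$ whose other nodes lie in $D$.

A *wire* on such a path puts an independent uniform binary key on each link, as in Section A.4. Each interior node displays the sum of its two keys. The two end mechanisms thus hold private keys whose sum can be computed from the displays. A mechanism that receives a blank key substitutes a fresh private one, and we then call the wire *broken*.

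Fix $L\ge2$, and regard $0,\dots,L-1$ as vectors in $\mathbb F_2^\ell$, where $\ell=\lceil\log_2L\rceil$. Place a wire with $\ell$-bit keys on each $\mathcal P+d$, and a wire with one-bit keys on each $\mathcal P'+d$. The mechanism at $v+d$ holds three keys:

- $u_d^-$, from the wire to $v+d-p$;
- $u_d^+$, from the wire to $v+d+p$;
- $t_d$, from the wire to $x+d$.

The node $x+d$ displays its own key as $b_d$, and $A+d$ includes a guess $g_d$. The node $v+d$ has a visible *label* $(j_d,z_d)$, with stage $j_d\in\{1,\dots,L\}$. It draws a private bit $\xi_d$ from a law that depends on the label, and displays
$$y_d=\langle j_d-1,u_d^-\rangle+\xi_d+\begin{cases}\langle j_d,u_d^+\rangle,&j_d<L,\\ t_d,&j_d=L.\end{cases}$$
A *run* ends at $d$ if the stages at $d-(L-1)p,\dots,d-p,d$ are $1,\dots,L$, and the wires joining these nodes to one another and to $x+d$ are unbroken. Distinct runs use disjoint copies of $v$.

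**Lemma A.2.** *Fix the labels and the bits $\xi_d$. The wire displays and the bits $y_d,b_d$ are jointly uniform, subject only to one equation for each run:*
$$b_d=\sigma_d+\sum_{i=0}^{L-1}\xi_{d-ip}.\tag{3}$$
*Here $\sigma_d$ is a known sum of bits displayed before $A+d$.*

*Proof.* The displayed bits are affine functions of independent uniform key bits. It suffices to find all finite sums of them in which the keys cancel.

On an unbroken wire, the keys cancel exactly when the two ends contribute the same linear functional and that functional is applied to each interior display. On a broken wire, all contributions must be zero.

Suppose a cancelling sum contains $y_d$. If $j_d>1$, it must contain $y_{d-p}$, with $j_{d-p}=j_d-1$. If $j_d<L$, it must contain $y_{d+p}$, with $j_{d+p}=j_d+1$. Moreover, a cancelling sum contains $b_d$ exactly when it contains $y_d$ with $j_d=L$.

Every cancelling sum therefore decomposes into runs. Conversely, summing along a run gives (3). All its displays other than $b_d$ occur in $D+d$, and hence before $A+d$. ∎

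In the *null model*, every $\xi_d$ is uniform. All these displays are then independent uniform bits, and every policy has $J=0$.

### A.7 Proof of the Lower Bounds in Theorem 4.3

By Lemma A.1 and simulation of the extension, a learner with $\epsilon=1$ yields a policy with $J\ge\sup J-C_0$, with probability at least $2/3$. It uses the same number of bags, and the simulation has polynomial overhead.

**Type III.** Here $v$ is controlled. Let an action choose a label in $\{1,\dots,L\}\times\{0,1\}$, and copy it to $v$ along a directed path. A blank label is read as $(1,0)$. For a secret $s\in\{0,1\}^L$, let $\xi_d=0$ if $z_d=s_{j_d}$, and let $\xi_d$ be uniform otherwise.

Call a run *correct* if its labels are $(1,s_1),\dots,(L,s_L)$. In any other run, the sum of the $\xi$'s in (3) is uniform. The probability of a history is its policy factor times its probability with the actions held fixed. By Lemma A.2, the model $s$ can therefore be coupled with the null model until the actions first specify a correct run.

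Set $L=\lfloor h/(16p(C_0+3))\rfloor$. A policy that knows $s$ can end correct runs at $d=c'+ipL$ for all $i\ge1$, where $c'$ is a constant. It predicts $b_d$ perfectly at those times and guesses randomly otherwise. For large $h$, at least $h/(2pL)$ of these times satisfy $d\le h$, where $\gamma^{d-1}\ge1/4$. Hence
$$\sup J\ge\frac{h}{16pL}\ge C_0+3.$$

Now draw $s$ uniformly, and let the learner use at most $2^L/10$ bags. Under the null model its actions and output are independent of $s$. Each bag completes the specification of at most one run. So the coupling breaks during learning with probability at most $1/10$.

Likewise, the chance that the null output specifies a correct run within $\lceil h^2\rceil$ bags has mean at most $\lceil h^2\rceil2^{-L}$. By Markov's inequality, it is at most ten times this with probability $9/10$. Thus, with probability at least $4/5$, the returned policy satisfies
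$$J\le10h\lceil h^2\rceil2^{-L}+h\gamma^{h^2}\le1$$
in the model $s$, for large $h$. Such a policy is not within $C_0$ of optimal. The learner therefore fails for some $s$. The alphabets have size $h^{O(1)}$ and $L=\Omega(h)$, which proves part 3.

**Type II.** Let $v$ draw its own label uniformly from $\{1,\dots,L\}\times\{1,\dots,N\}$. For $s\in\mathbb F_2^N$, set $\xi_d=s_{z_d}$, and add independent $\mathrm{Bernoulli}(\nu)$ noise when $j_d=L$.

Every sufficiently late $d$ ends a run with probability $L^{-L}$. A policy that knows $s$ then predicts $b_d$ with probability $1-\nu$. We can therefore choose $h$, depending only on $G,L,\nu$, so that $\sup J\ge C_0+3$.

Given parity samples, simulate the model as follows. Draw the stages ahead of time. For each run, use the indices of a fresh sample as its labels $z$, and set $b_d$ to $\sigma_d$ plus that sample's bit. Draw all other labels and displayed bits uniformly. By Lemma A.2, planted samples produce exactly the model $s$, and null samples produce the null model.

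Run a supposed polynomial-time learner on this simulation. Then estimate the advantage of its output within $1$, with confidence $0.99$, by further simulation. Accept if the estimate exceeds $3/2$. Planted samples are accepted with probability at least $2/3-0.01$. Null samples are accepted with probability at most $0.01$.

The alphabets have size $(NLh)^{O(1)}$, with an exponent that depends only on $G$. For each fixed $L$ and all large $N$, the test therefore uses at most $N^C$ samples and steps, where $C$ does not depend on $L$. Choosing the $L$ that Assumption 1 provides for this $C$ gives a contradiction. ∎

### A.8 Proof of Proposition 4.4

List the nodes up to $R_0$ in reverse order, identifying them with $\mathbb N$. Visible parenthood, confounding and districts are definable in monadic second-order logic over $(\mathbb N,<)$. This theory is decidable, and its definable subsets of $\mathbb N$ are effectively ultimately periodic (Büchi, 1962).

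Using $W_d=W_0+d$, let $W^{(k)}$ be the least set obtained when rule 3 is restricted to $|d-e|\le k$. This set is definable and hence computable. Whether an ultimately periodic set is closed under the unrestricted rule 3 is a sentence of Presburger arithmetic, which is also decidable. Increase $k$ until the answer is yes. At that point $W^{(k)}=W_0$.

This search terminates. If $W_0$ contains no two copies of an action, then $W^{(0)}=W_0$. Otherwise it contains some $A$ and $A-e$ with $e>0$. Rule 3 then gives $y\in W_0\iff y-e\in W_0$ for all $y$ before $A$. So $W_0$ is generated from finitely many members using shifts by $e$, and each of those members has a finite derivation.

Finally, once $W_0$ is known, each condition in Definition 4.2 is a monadic second-order sentence. ∎
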